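\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\F}{\mathcal F}
\newcommand{\X}{\mathcal X}
\newcommand{\E}{\mathbb E}
\newcommand{\Z}{\mathbb Z}
\newcommand{\fat}{\operatorname{fat}}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\ind}[1]{\mathbf 1\{#1\}}
\newcommand{\lead}[1]{\par\medskip\noindent\textit{#1}\quad\ignorespaces}

\title{Agnostic Sample Compression for Squared Loss\\
from the Fat-Shattering Profile, at the Optimal Scale}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
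Zhang, Yang, and Wang (2026) proved that every class $\F\subseteq[0,1]^{\X}$ has an agnostic sample compression scheme with excess squared loss $\alpha$ and total size $O(\fat(\F,c'\alpha)\log^3(2/\alpha))$, for a small constant $c'$. In the same model, we obtain size $O_c\bigl(\int_{c\alpha}^1\fat(\F,t)\,dt/t\bigr)$ for every $c<1$. When the dimension grows polynomially in the inverse scale, no logarithmic factor remains. We also determine the scale at which bounded compression becomes possible. Finite dimension at margin $\gamma$ suffices whenever $\alpha>\gamma(1-\gamma)$, and even dimension zero does not suffice when $\alpha<\gamma(1-\gamma)$. In particular, $c'=1$ is the largest admissible constant, and size $O(\fat(\F,\alpha)\log(2/\alpha))$ is attained there. Lower bounds show that the integral is optimal for constant, polylogarithmic, and polynomial dimension profiles. The construction replaces boosting by votes over a single unordered pool of examples. A fixed-point argument supplies one sampling distribution for this pool that serves all sample points at all scales. The sharp scale threshold extends to every power loss.
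\end{abstract}

\section{Introduction}
A sample compression scheme describes a predictor by a few training examples and a short bit string \citep{lw86}. In agnostic regression the labels are arbitrary, and the described predictor must have empirical loss within $\alpha$ of the best value available in a class $\F$. \citet[Section~5]{ahks24} asked whether, for squared loss, the description can be as short as the fat-shattering dimension at a scale proportional to $\alpha$. Their preprint allows a polylogarithmic factor in $1/\alpha$, and their proceedings version allows none.

\citet{zyw26} answered the first version with a scheme of size $O(\fat(\F,c'\alpha)\ln^3(2/\alpha))$, where $c'\le1/128$. They also showed that a class of dimension one can require size $\Omega(\log(1/\alpha))$, so the second version fails in general. Their bound leaves two matters unresolved. It charges every logarithm at the dimension of the finest scale, although the dimension may be far smaller at coarser scales. It also says nothing about a class whose dimension is finite at scale $\alpha$ and infinite at scale $c'\alpha$.

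We address both matters. Our scheme pays once for the dimension at each dyadic scale, and it works up to the largest scale at which any such guarantee can hold.

\subsection{Main Results}
\lead{A bound in terms of the dimension profile.}
Let $\F\subseteq[0,1]^{\X}$ be nonempty. For a sample $S=((x_i,y_i))_{i=1}^m$ with labels in $[0,1]$, put $L_p(f,S)=\frac1m\sum_i|f(x_i)-y_i|^p$ and $\opt(S)=\inf_{f\in\F}L_2(f,S)$. The \emph{profile} of $\F$ and its integral are
\[
D(t)=\fat(\F,t),\qquad I(\gamma)=\int_\gamma^1D(t)\,\frac{dt}{t}.
\]
The compression model and the margin convention are those of \citet{zyw26}. Both are recalled in Section~\ref{sec:setting}.

\begin{theorem}[Compression at the optimal scale]\label{thm:main}
There is a universal constant $C$ with the following property. Let $0<\gamma\le1/2$, and suppose that
\[
d=D(\gamma)<\infty,\qquad \Delta=\alpha-\gamma(1-\gamma)>0 .
\]
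Then $\F$ has a deterministic compression scheme whose code $(S',B)$ and reconstruction $\hat f$ satisfy, on every sample,
\[
L_2(\hat f,S)\le\opt(S)+\alpha,\qquad
|S'|+|B|\le C\left[I(\gamma)+d\,\ln\Bigl(2+\frac\gamma\Delta\Bigr)\ln\Bigl(2+\frac{\gamma^2}\Delta\Bigr)\right].
\]
\end{theorem}

The two logarithms are bounded unless $\alpha$ is close to the threshold $\gamma(1-\gamma)$. Particular choices of $\gamma$ give simpler statements.

\begin{corollary}[Three forms of the bound]\label{cor:forms}
Let $0<\alpha\le1$. Excess squared loss $\alpha$ is achievable with each of the following total sizes, whenever it is finite.
\begin{enumerate}
\item[(a)] $C_c\,I(c\alpha)$, for any $c\in(0,1)$, where $C_c$ depends only on $c$.
\item[(b)] $O(D(\alpha/2)\ln\lambda)$, if $\lambda\ge2$ and $D(\lambda t)\le D(t)/2$ for all $t\ge\alpha/2$. Similarly, $O_a(A\alpha^{-a})$ if $a>0$ and $D(t)\le At^{-a}$ for all $t$.
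\item[(c)] $O(D(\alpha)\ln(2/\alpha))$.
\end{enumerate}
\end{corollary}

Part (b) removes all three logarithms from the earlier bound. Thus the log-free form of the question, which is false for arbitrary classes, is true for every class whose dimension halves when the scale grows by a fixed factor. Part (c) contains the theorem of \citet{zyw26}, with $c'$ raised to $1$.

\lead{Optimality of the scale and of the size.}
If $\alpha<\gamma(1-\gamma)$, some class with $D(\gamma)=0$ has no scheme of bounded size (Theorem~\ref{thm:scale}). Hence $D(\alpha)$ in part (c) cannot be replaced by $D(c\alpha)$ for any constant $c>1$. Theorem~\ref{thm:profile} gives a size lower bound for every prescribed profile. It matches part (a) for all profiles of order $t^{-a}\ln^\beta(2/t)$ with $a,\beta\ge0$.

\lead{Other losses.}
For average $p$-th power loss, the sharp threshold is $2^{-p}-(1/2-\gamma)^p$. A guarantee for the root of the squared loss further shows that samples with $\opt(S)\le\alpha$ need only the part of the profile above $\sqrt\alpha/5$. Section~\ref{sec:ext} states both results.

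\subsection{Proof Overview}
As in earlier schemes, we fix a target $f\in\F$ and describe an approximation to it on the sample inputs. Boosting does this with a new training set in each round, and the code must then record which examples belong to which round. We avoid that cost. Brouwer's theorem gives a distribution $\mu$ on the sample such that a weak learner trained on draws from $\mu$ succeeds with probability at least $3/4$ at \emph{each} sample point. We store one pool of draws from $\mu$. The decoder runs the learner on all subsets of a prescribed size and takes the median, so no assignment to rounds is needed.

The same pool serves all scales. Large subsets give precise predictions with moderate confidence. Small subsets give coarse predictions with very high confidence, because the pool contains many disjoint small subsets. The decoder uses the coarse predictions to cap the errors of the precise ones. High confidence is therefore needed only at scales where the dimension is smaller, and a pool of size $O(\sum_jD(2^j\gamma))$ is enough. A counting lemma shows that the quantized values of $f$ on the pool cost the same order of bits.

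These steps locate $f(x)$ within a constant multiple of $\gamma$. A second pool votes on comparisons between $f(x)$ and nearby thresholds. This reduces the radius to $\gamma$, up to a rounding error that a random shift makes nearly unbiased. Finally, shrinking the prediction toward $1/2$ converts radius $\gamma$ into excess squared loss $\gamma(1-\gamma)$, whatever the label.

\section{Related Work}
\lead{Compression for regression.}
\citet{dmy16} derived approximate agnostic compression from learnability, with polynomial dependence on $1/\alpha$. The boosting constructions of \citet{hks19} and \citet{ahks24} improve that dependence but involve the dual dimension. The closest work is \citet{zyw26}, which removes the dual dimension for average loss. We keep its device of selecting a function from quantized target constraints by a shared rule, and we use the same sampling theorem of \citet{hks19}. One half of Theorem~\ref{thm:profile} is a multidimensional version of its lower bound for a single empirical mean.

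\lead{Binary classes and pseudo-dimension.}
\citet{my16} compressed VC classes to size exponential in the dimension, and \citet{cai26} reduced this to nearly quadratic size. Through the reductions of \citet{ahr25}, the latter result gives regression schemes of nearly quadratic size in the pseudo-dimension. That parameter is infinite whenever the profile is unbounded. \citet{cai26} also use an equilibrium, in a zero-sum game over concepts. Ours is over sample points and is obtained from the map of \citet{nash51}.

\lead{Entropy and optimal scales.}
\citet{mv03} bounded metric entropy by counting shattered pairs of a coordinate set and a threshold vector, following \citet{abch97}. \citet{rv06} removed the logarithm from the entropy bound for regular profiles. Corollary~\ref{cor:forms}(b) is a compression analogue of their result, and our counting lemma iterates the same kind of count across scales. \citet{aiyer26} and \citet{ahmw26} obtained uniform convergence and covering bounds at the optimal scale. In our convention, the latter paper gives $\ell_2$ covers of radius $\gamma+\varepsilon$ and log-cardinality $O(D(\gamma)\log^3(e/\varepsilon))$. A cover does not by itself give a compression scheme, since it depends on all the sample inputs and the decoder sees only a few.

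\lead{Other borrowed tools.}
One-inclusion prediction on input--threshold pairs goes back to \citet{bl98}, and \citet{ahhm21} developed the general theory of partial classes. Voting over subsamples is a form of bagging \citep{breiman96}. Our comparison of intervals across scales resembles the method of \citet{lepskii91}, and the random shift is subtractive dithering \citep{schuchman64}. The polynomial family in the lower bound is modeled on secret sharing \citep{shamir79}.

\section{Setting and Shared Choices}\label{sec:setting}
A sample is a nonempty finite sequence in $\X\times[0,1]$. It may repeat an input with different labels. We write $u_+=\max\{u,0\}$, and $\clip_J(u)$ for the point of a closed interval $J$ nearest to $u$.

\begin{definition}[Compression scheme]
A \emph{code from $S$} is a pair $(S',B)$ consisting of a subsequence $S'$ of $S$ and a bit string $B$. Its size is $|S'|+|B|$. A scheme consists of a compressor, which chooses a code from each sample, and a decoder, which maps codes to functions $\X\to[0,1]$. It has size at most $k$ if all chosen codes do. It is \emph{$\alpha$-approximate for $L_p$} if the decoded function always satisfies $L_p(\hat f,S)\le\inf_{f\in\F}L_p(f,S)+\alpha$. Neither map has to be computable.
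\end{definition}

\begin{definition}[Fat-shattering dimension]
A class of real functions \emph{$t$-shatters} a finite set $A$ with thresholds $(r_x)_{x\in A}$ if, for each $\epsilon\in\{-1,1\}^A$, one of its members $f$ has $\epsilon_x(f(x)-r_x)\ge t$ for all $x\in A$. Its dimension $\fat(\cdot,t)$ is the supremum of the sizes of $t$-shattered sets.
\end{definition}

The profile $D$ is nonincreasing and vanishes beyond $1/2$. If $D(t)=0$, any two members of $\F$ differ by less than $2t$ at every input. Monotonicity gives
\begin{equation}\label{eq:phi}
\Phi:=\sum_{j\ge0}D(2^j\gamma)\le d+\frac{I(\gamma)}{\ln2}.
\end{equation}
Both parties know $\F$, the numerical parameters, a well-order of $\F$, and a total order of $\X$.

\lead{External results.}
Besides Brouwer's fixed-point theorem, we use three published facts.
\begin{enumerate}
\item[(E1)] \emph{Tolerant sampling} (\citealp[Theorem~9]{hks19}; for finite domains see \citealp[Appendix~B.6]{zyw26}). We need only one setting of its parameters. There are universal $c_0,C_1>0$ as follows. Let $\Omega$ be finite, $h^*\in\mathcal H\subseteq[0,1]^\Omega$, and let $\nu$ be a distribution on $\Omega$. Take at least $C_1(\fat(\mathcal H,c_0)+1)$ independent draws from $\nu$. With probability at least $11/12$, every $h\in\mathcal H$ that is within $1/8$ of $h^*$ at all draws satisfies $\nu\{|h-h^*|>1/4\}\le1/12$.
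\item[(E2)] \emph{One-inclusion orientation} \citep{hlw94}. Let $U$ be finite and let $H\subseteq\{0,1\}^U$ have VC dimension at most $d$. The graph joining members of $H$ that differ in exactly one coordinate has an orientation with all out-degrees at most $d$.
\item[(E3)] \emph{U-statistics} \citep[Section~5]{hoeffding63}. Let $Z_1,\dots,Z_N$ be i.i.d., and let $Y$ be the average of a symmetric $[0,1]$-valued function of $n\le N$ arguments over all $n$-element sets of indices. Then $\Pr(Y-\E Y\ge u)\le\exp(-2\lfloor N/n\rfloor u^2)$ for $u>0$.
\end{enumerate}
Fix universal integers $K\ge\max\{4,1/(4c_0)\}$ and $C_0\ge\max\{24,2C_1\}$.

\section{The Construction in Five Stages}\label{sec:construction}
The construction has two positive integer parameters: $b$ controls confidence and $M$ controls the spacing of thresholds. Fix a sample $S$, its set of inputs $\Omega$, and any $f\in\F$. We build a random code from $S$, with finitely many outcomes, from which one fixed decoder obtains a function $z$ close to $f$ on $\Omega$. Section~\ref{sec:close} removes the randomness and the choice of $f$.

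If $d=0$, let $z(x)$ be the midpoint of $\inf_{f'\in\F}f'(x)$ and $\sup_{f'\in\F}f'(x)$. Then $|z-f|\le\gamma$, so Propositions~\ref{prop:fine} and~\ref{prop:code} below hold with $\tilde f=f$ and the empty code. Until Section~\ref{sec:close} we assume $d\ge1$.

\subsection{Encode the Target Values Jointly}
For $f'\in\F$, let $q_{f'}(x)$ be the multiple of $2\gamma$ nearest to $f'(x)$, with ties rounded down. For finite $A\subseteq\X$, define the weak predictor
\[
h_A=\text{the first $f'\in\F$ such that $q_{f'}=q_f$ on $A$}.
\]
It exists because $f$ qualifies, and $|h_A-f|\le2\gamma$ on $A$. The vector $q_f|_V$ determines $h_A$ on all of $\X$ for every $A\subseteq V$. We transmit this vector by its rank in the finite set $Q_V=\{q_{f'}|_V:f'\in\F\}$.

\begin{proposition}[Number of quantized restrictions]\label{prop:count}
Every finite $V\subseteq\X$ satisfies $\log_2|Q_V|\le2|V|+2\Phi$.
\end{proposition}

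Appendix~\ref{app:count} proves this by passing from a set of vectors to the threshold vectors of one shattered set. Each passage doubles the grid spacing, costs two bits per coordinate, and leaves no more coordinates than the dimension at the current scale.

\subsection{Draw One Pool for All Scales}
For $\ell\ge0$ put
\[
t_\ell=2^{b(2^\ell-1)}\gamma,\qquad T_\ell=48\,b\,2^\ell .
\]
Let $\ell_*\ge1$ be the least index with $D(t_{\ell_*})=0$. The \emph{levels} are $\ell=0,\dots,\ell_*-1$. Define
\[
W=\sum_{\ell<\ell_*}T_\ell D(t_\ell),\qquad N=4C_0W,\qquad n_\ell=\lfloor N/T_\ell\rfloor .
\]
For $\ell\ge1$, the interval $(t_{\ell-1},t_\ell]$ contains $b2^{\ell-1}$ of the scales $2^j\gamma$, and the dimension at each of them is at least $D(t_\ell)$. Therefore
\begin{equation}\label{eq:W}
W\le48bd+96\Phi .
\end{equation}

The \emph{first pool} consists of independent draws $Z_1,\dots,Z_N$ from a distribution $\mu$ on $\Omega$. Let $\bar h_\ell(x)$ be the lower median of $h_{\{Z_i:i\in J\}}(x)$ over all $J\subseteq\{1,\dots,N\}$ with $|J|=n_\ell$. Combine the levels from fine to coarse:
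\[
g_0=\bar h_0,\qquad
g_\ell(x)=\clip_{[\bar h_\ell(x)-Kt_\ell,\ \bar h_\ell(x)+Kt_\ell]}\bigl(g_{\ell-1}(x)\bigr),\qquad g=g_{\ell_*-1}.
\]

\begin{proposition}[Approximation within a constant factor]\label{prop:coarse}
The distribution $\mu$ can be chosen so that, for every $x\in\Omega$,
\[
\E\bigl[\,|g(x)-f(x)|^2\,\ind{|g(x)-f(x)|>K\gamma}\bigr]\le K^2\gamma^2\,4^{-b}.
\]
\end{proposition}

The proof, in Appendix~\ref{app:coarse}, makes level $\ell$ fail at $x$ with probability at most $e^{-T_\ell/8}$. If $\ell$ is the coarsest level that fails, the error is at most $2Kt_{\ell+1}$. The failure probabilities decrease faster than the squares of these errors increase.

\subsection{Refine with Votes on Shifted Thresholds}
Put $s=\gamma/M$ and $R=KM$. Independently of the first pool, choose $\theta$ uniformly from $\{is2^{-b}:0\le i<2^b\}$. For $x\in\X$ and integers $|j|\le R$, set $r(x,j)=g(x)+\theta+js$. A function $f'\in\F$ gives the pair $(x,j)$ label $1$ if $f'(x)\ge r(x,j)+\gamma$ and label $0$ if $f'(x)\le r(x,j)-\gamma$. Otherwise it leaves the pair unlabeled.

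For a finite set $U$ of pairs, let $H_U\subseteq\{0,1\}^U$ contain the labelings given by those $f'$ that label all of $U$. No function gives label $0$ to $(x,j)$ and label $1$ to $(x,j')$ when $j<j'$. A set shattered by $H_U$ therefore has distinct inputs, and $\F$ $\gamma$-shatters these inputs. So $H_U$ has VC dimension at most $d$. Both parties use its lexicographically first orientation satisfying (E2).

The \emph{one-inclusion predictor} receives a labeled set $A$ of pairs and a query $u$. If $u\in A$, it returns the known label. Otherwise it considers the members of $H_{A\cup\{u\}}$ that agree with the labels on $A$. If there is exactly one, it returns that member's value at $u$. If there are two, it uses the head of the edge between them. If there are none, it returns $0$.

Let $\Lambda$ be the set of pairs with $x\in\Omega$ that $f$ labels. The \emph{second pool} consists of $N'=64bd$ independent draws from a distribution $\nu$ on $\Lambda$, together with their labels. Let $v(x,j)$ be the majority prediction at $(x,j)$ over all choices of $4d$ of these draws, with ties giving $0$. If $\Lambda$ is empty, draw nothing and set $v\equiv0$. Define
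\[
z(x)=g(x)+\theta+s\Bigl(\sum_{|j|\le R}v(x,j)-R-\tfrac12\Bigr).
\]
For the analysis only, define the rounded target
\[
j^*(x)=\Bigl\lfloor\frac{f(x)-g(x)-\theta}{s}\Bigr\rfloor,\qquad
\tilde f(x)=g(x)+\theta+s\bigl(j^*(x)+\tfrac12\bigr).
\]

\begin{proposition}[Approximation at radius $\gamma$]\label{prop:fine}
The distribution $\nu$ can be chosen, depending on $g$ and $\theta$, so that every $x\in\Omega$ satisfies
\[
|\tilde f(x)-f(x)|\le\frac{\gamma}{2M},\qquad
|\E\tilde f(x)-f(x)|\le\frac{\gamma}{2^{b+1}},\qquad
\E\,\xi(x)^2\le\Bigl(\frac{5K\gamma}{2^b}\Bigr)^2,
\]
where $\xi(x)=(|z(x)-\tilde f(x)|-\gamma)_+$.
\end{proposition}

At most $M$ thresholds on each side of $f(x)$ are unlabeled. Arbitrary votes on them move $z(x)$ by at most $Ms=\gamma$. Appendix~\ref{app:fine} bounds the effect of the remaining votes.

\subsection{Write the Code and Count Its Size}
Let $S'$ consist of the first occurrence in $S$, with its original label, of each input used in either pool. Let $V$ be the set of inputs in the first pool. List the retained inputs in the shared order on $\X$. The string $B$ has four fields:
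\begin{enumerate}
\item for each retained input, its multiplicity in each of the two pools, in unary with a terminating zero;
\item the lexicographic rank of $q_f|_V$ in $Q_V$, in $\lceil\log_2|Q_V|\rceil$ bits;
\item the shift $\theta$, in $b$ bits;
\item for each draw $(x,j)$ of the second pool, grouped by input, the index $j$ and the binary label, in $\lceil\log_2(2R+1)\rceil+1$ bits.
\end{enumerate}

\begin{proposition}[Decoding and size]\label{prop:code}
A decoder depending only on the shared data recovers $z$ on all of $\X$ from $(S',B)$. Every outcome has size at most a number $k=O(\Phi+bd\ln(2M))$ that does not depend on $S$ or $f$.
\end{proposition}
\begin{proof}
The first field is self-delimiting once $|S'|$ is known. It gives the first pool as a multiset and determines the lengths of the other fields. The second field gives $h_A$ for every $A\subseteq V$. The medians do not depend on the order of the draws, so $g$ is determined. The last two fields give the thresholds and the labeled second pool as a multiset. These determine $v$ and $z$. On a code that does not have this form, set $z\equiv0$.

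We have $|S'|\le N+N'$. The four fields use at most $3(N+N')$, $2N+2\Phi$, $b$, and $O(N'\ln(2M))$ bits, where the second bound is Proposition~\ref{prop:count}. Now apply \eqref{eq:W}.
\end{proof}

\subsection{Shrink the Prediction and Compare Losses}\label{sec:close}
Using $z$ directly could cost nearly $2\gamma$ in squared loss. The decoder instead outputs $\hat f=\psi\circ z$, where
\[
\psi(u)=\gamma+(1-2\gamma)\clip_{[\gamma,1-\gamma]}(u).
\]
This map is $1$-Lipschitz and takes values in $[0,1]$.

\begin{lemma}[Shrinkage]\label{lem:shrink}
If $u,u'\in\mathbb R$, $|u-u'|\le\gamma$, and $y\in[0,1]$, then $(\psi(u)-y)^2\le(u'-y)^2+\gamma(1-\gamma)$.
\end{lemma}
\begin{proof}
The difference of the two squares is affine in $y$, and $\psi(1-u)=1-\psi(u)$. It is therefore enough to treat $y=0$. Let $c=\clip_{[\gamma,1-\gamma]}(u)$. Either $c=\gamma$ or $c\le u$, and in both cases $|u'|\ge c-\gamma\ge0$. Hence
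\[
\psi(u)^2-u'^2\le\bigl(\gamma+(1-2\gamma)c\bigr)^2-(c-\gamma)^2=4c(1-c)\,\gamma(1-\gamma)\le\gamma(1-\gamma).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $M=\lceil\gamma/\sqrt\Delta\rceil$ and $b=\lceil\log_2(2+22K\gamma/\Delta)\rceil$. By \eqref{eq:phi}, the budget $k$ of Proposition~\ref{prop:code} has the asserted order.

Consider an observation $(x,y)$ of $S$. Moving $z(x)$ by $\xi(x)$ brings it within $\gamma$ of $\tilde f(x)$, and changes the loss of $\psi(z(x))$ by at most $2\xi(x)$. Lemma~\ref{lem:shrink} and Proposition~\ref{prop:fine} give
\begin{align*}
\E(\hat f(x)-y)^2
&\le\E(\tilde f(x)-y)^2+\gamma(1-\gamma)+2\,\E\xi(x)\\
&\le(f(x)-y)^2+\frac{\gamma}{2^b}+\frac{\gamma^2}{4M^2}+\gamma(1-\gamma)+\frac{10K\gamma}{2^b}\\
&\le(f(x)-y)^2+\alpha .
\end{align*}
The last step uses $\gamma^2/(4M^2)\le\Delta/4$ and $11K\gamma2^{-b}\le\Delta/2$. Averaging over the sample shows that, for each $f\in\F$, some code from $S$ of size at most $k$ has decoded loss at most $L_2(f,S)+\alpha$.

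There are finitely many codes from $S$ of size at most $k$. The compressor picks one of least decoded loss, breaking ties lexicographically by positions and bits. This loss is at most $L_2(f,S)+\alpha$ for every $f\in\F$, and so at most $\opt(S)+\alpha$.
\end{proof}

\section{Limits on the Scale and on the Size}\label{sec:lower}
For $p\ge1$ and $0<\gamma\le1/2$, put
\[
\alpha_p(\gamma)=2^{-p}-(1/2-\gamma)^p,\qquad\text{so that}\qquad\alpha_2(\gamma)=\gamma(1-\gamma).
\]

\begin{theorem}[The threshold is sharp]\label{thm:scale}
If $0<\alpha<\alpha_p(\gamma)$, there is a class with $\fat(\F,\gamma)=0$ that has no $\alpha$-approximate scheme for $L_p$ of bounded size.
\end{theorem}

For any $c>1$ and all small $\alpha$, we have $\alpha<\alpha_2(c\alpha)$. No function of $\alpha$ and $\fat(\F,c\alpha)$ can then bound the compression size.

\begin{theorem}[A lower bound for every profile]\label{thm:profile}
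Let $P:(0,\infty)\to\{0,1,2,\dots\}$ be nonincreasing and zero beyond $1/2$. There is a class with $\fat(\F,t)\le P(t)$ for all $t$ such that, for every $0<\alpha\le1/16$, each $\alpha$-approximate squared-loss scheme has size at least
\[
\max\left\{\frac{P(2\alpha)-3}{6},\ \ \frac1{\ln4}\int_{17\sqrt\alpha}^\infty P(t)\,\frac{dt}t\right\}.
\]
\end{theorem}

The first term is the cost of identifying a function about which a few observations reveal too little. The second is the cost of transmitting many empirical means. Its proof uses the convention that $S'$ inherits its order from $S$. Appendix~\ref{app:lower} proves both theorems.

For example, let $P(t)=\lceil A\,t^{-a}\ln^\beta(2/t)\rceil$ on $(0,1/2]$, with $A\ge1$ and $a,\beta\ge0$. By Corollary~\ref{cor:forms}(a) and Theorem~\ref{thm:profile}, the optimal size in the worst case over classes with $D\le P$ is, for small $\alpha$,
\[
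\Theta\bigl(A\,\alpha^{-a}\ln^\beta(1/\alpha)\bigr)\quad\text{if }a>0,\qquad
\Theta\bigl(A\ln^{\beta+1}(1/\alpha)\bigr)\quad\text{if }a=0 .
\]
The constants depend only on $a$ and $\beta$.

\section{Extension to Power Loss and Root Loss}\label{sec:ext}
\begin{corollary}\label{cor:ext}
Let $0<\gamma\le1/2$ and $d=D(\gamma)<\infty$. The following hold with universal constants.
\begin{enumerate}
\item[(a)] If $p\ge1$ and $\Delta=\alpha-\alpha_p(\gamma)>0$, there is an $\alpha$-approximate scheme for $L_p$ of size $1+O\bigl(I(\gamma)+d\ln^2(2+p\gamma/\Delta)\bigr)$.
\item[(b)] For $0<\delta\le1$, there is a scheme of size $O\bigl(I(\gamma)+d\ln^2(2/\delta)\bigr)$ with $\sqrt{L_2(\hat f,S)}\le\sqrt{\opt(S)}+(1+\delta)\gamma$ on every sample.
\end{enumerate}
\end{corollary}

For $\alpha\le1$, the choice $\gamma=\alpha/(2p)$ in part (a) gives size $1+O(D(\gamma)+I(\gamma))$. The corresponding bound of \citet{zyw26} is $O(D(c'\alpha/p)\ln(2/\alpha)\ln^2(2p/\alpha))$. By Theorem~\ref{thm:scale}, the critical scale for fixed $p$ is asymptotic to $2^{p-1}\alpha/p$ as $\alpha\to0$. In part (b), the choice $\gamma=\sqrt\alpha/5$ and $\delta=1$ gives excess squared loss at most $\alpha$ on all samples with $\opt(S)\le\alpha$. The proof is in Appendix~\ref{app:cor}.

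\section{Conclusion}
Agnostic compression for squared loss costs at most the integral of the fat-shattering profile against $dt/t$. The logarithm that is necessary for a flat profile disappears when the profile grows polynomially. Finite dimension at margin $\gamma$ guarantees bounded compression for excess loss above $\gamma(1-\gamma)$, and it does not do so below that value.

Our size bounds do not match for every profile. The lower bound charges the scales between $\alpha$ and $\sqrt\alpha$ only once, which leaves a gap for intermediate growth such as $\exp\sqrt{\ln(1/t)}$. We also do not determine the optimal dependence on $\Delta$ as $\Delta\to0$, or treat $\Delta=0$. Finally, the construction is an existence proof, and we do not know an efficient scheme of the same size.

\appendix
\section{Guide to the Proofs}
Theorem~\ref{thm:main} was deduced above from Propositions~\ref{prop:count}--\ref{prop:code}. Appendix~\ref{app:count} proves Proposition~\ref{prop:count} and uses no external result. Appendix~\ref{app:votes} proves a fixed-point lemma. It then combines this lemma with (E1) and (E3) for Proposition~\ref{prop:coarse}, and with (E2) and (E3) for Proposition~\ref{prop:fine}. Appendix~\ref{app:cor} derives the two corollaries. Appendix~\ref{app:lower} proves the lower bounds and can be read on its own.

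\section{Counting Quantized Restrictions}\label{app:count}
We regard a subset of $\mathbb R^n$ as a class of functions on $\{1,\dots,n\}$. Let $h>0$ and let $G\subseteq a+2h\Z^n$ be finite and nonempty. A \emph{center} of $G$ is a pair $(\sigma,\tau)$, with $\sigma\subseteq\{1,\dots,n\}$ and $\tau\in\prod_{i\in\sigma}(a_i+h+2h\Z)$, such that $G$ $h$-shatters $\sigma$ with thresholds $\tau$. The empty pair counts as a center. The first lemma is a lattice form of the count used by \citet{mv03}.

\begin{lemma}[Many centers]\label{lem:centers}
The set $G$ has at least $|G|$ centers.
\end{lemma}
\begin{proof}
We induct on $|G|$. A singleton has the empty center. If $|G|\ge2$, choose a coordinate $i$ and a value $u\in a_i+h+2h\Z$ that split $G$ into nonempty parts $G_+$ and $G_-$, lying above and below $u$ in that coordinate. Every center of either part is a center of $G$.

A center of $G_+$ with $i\in\sigma$ has $\tau_i>u$, and such a center of $G_-$ has $\tau_i<u$. A center common to both parts therefore omits $i$. Adding coordinate $i$ with threshold $u$ turns it into a center of $G$ that belongs to neither part. This operation is injective. Thus $G$ has at least as many centers as the sum of the counts for $G_+$ and $G_-$.
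\end{proof}

\begin{lemma}[Counting across scales]\label{lem:lattice}
If $Q$ is a finite nonempty subset of a translate of $h\Z^n$, then
\[
\log_2|Q|\le2n+2\sum_{j\ge0}\fat(Q,2^jh).
\]
\end{lemma}
\begin{proof}
Since $Q$ is bounded, the sum has finitely many nonzero terms. We induct on their number, for all $n$ and $h$ simultaneously.

Some translate of $2h\Z^n$ contains a subset $G\subseteq Q$ with $|G|\ge2^{-n}|Q|$. By Lemma~\ref{lem:centers}, one of the $2^n$ coordinate sets $\sigma$ satisfies
\[
|\Theta|\ge4^{-n}|Q|,\qquad\text{where }\Theta=\{\tau:(\sigma,\tau)\text{ is a center of }G\}.
\]
In particular $\Theta$ is nonempty, so $|\sigma|\le\fat(Q,h)$. If $\sigma$ is empty, then $|\Theta|=1$ and we are done. This includes the base case.

Otherwise $\Theta$ is a finite subset of a translate of $2h\Z^\sigma$. We claim that $\fat(\Theta,t)\le\fat(Q,t)$ for all $t>0$. Suppose $\tau\in\Theta$ satisfies $\epsilon_i(\tau_i-r_i)\ge t$ on a subset of $\sigma$, for given signs $\epsilon_i$ and thresholds $r_i$. Because $(\sigma,\tau)$ is a center, some $q\in G$ has $\epsilon_i(q_i-\tau_i)\ge h$ on that subset. Then $\epsilon_i(q_i-r_i)\ge t$ there as well, which proves the claim.

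As $\fat(Q,h)\ge1$, the sum for $\Theta$ at spacing $2h$ has fewer nonzero terms than the sum for $Q$. The induction hypothesis gives
\[
\log_2|Q|\le2n+\log_2|\Theta|\le2n+2|\sigma|+2\sum_{j\ge1}\fat(Q,2^jh),
\]
and $|\sigma|\le\fat(Q,h)$ completes the step.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:count}]
Quantization moves each value by at most $\gamma$. Hence
\[
\fat(Q_V,2^{j+1}\gamma)\le D(2^{j+1}\gamma-\gamma)\le D(2^j\gamma)\qquad(j\ge0).
\]
Apply Lemma~\ref{lem:lattice} with $h=2\gamma$.
\end{proof}

\section{Proofs for the Two Pools}\label{app:votes}
\subsection{From Average Error to Error at Every Point}
\begin{lemma}[A common sampling distribution]\label{lem:fixed}
Let $U$ be a finite nonempty set and let $(w_\ell)$ be finitely many nonnegative weights with sum one. For each $\ell$ and $u\in U$, let $e_\ell(\mu,u)$ be a continuous function of a distribution $\mu$ on $U$. Suppose that every family of distributions $(\mu_\ell)$, with mixture $\mu=\sum_\ell w_\ell\mu_\ell$, satisfies
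\[
\sum_{u\in U}\mu_\ell(u)\,e_\ell(\mu,u)\le\tfrac14\qquad\text{for each }\ell .
\]
Then some $\mu$ has $e_\ell(\mu,u)\le1/4$ for all $\ell$ and all $u$.
\end{lemma}
\begin{proof}
Given $(\mu_\ell)$ with mixture $\mu$, put $a_\ell(u)=(e_\ell(\mu,u)-1/4)_+$ and $A_\ell=\sum_ua_\ell(u)$. The map
\[
(\mu_\ell)_\ell\longmapsto\Bigl(\frac{\mu_\ell+a_\ell}{1+A_\ell}\Bigr)_\ell
\]
is a continuous self-map of a product of simplices. By Brouwer's theorem it has a fixed point, at which $A_\ell\mu_\ell=a_\ell$ for each $\ell$. If some $A_\ell$ were positive, $\mu_\ell$ would be supported on points with $e_\ell(\mu,u)>1/4$. This contradicts the hypothesis, so every $a_\ell$ vanishes.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:coarse}}\label{app:coarse}
We first show that the weak predictor at scale $t$ needs only $O(D(t))$ draws, and that further training points do no harm.

\begin{lemma}[Localized sampling]\label{lem:local}
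Let $t\ge\gamma$ with $D(t)\ge1$, and let $A_0$ be the set of $C_0D(t)$ independent draws from a distribution $\nu$ on $\Omega$. With probability at least $11/12$,
\[
\nu\{x:|h_A(x)-f(x)|>Kt\}\le1/12\qquad\text{for every $A$ with }A_0\subseteq A\subseteq\Omega .
\]
\end{lemma}
\begin{proof}
On $\Omega$, let $\mathcal H$ consist of the functions
\[
u_{f'}=\clip_{[0,1]}\Bigl(\frac12+\frac{f'-f}{4Kt}\Bigr),\qquad f'\in\F .
\]
Suppose $\mathcal H$ $c_0$-shatters a set with thresholds $r_x$. Then $c_0\le r_x\le1-c_0$, so each shattering inequality also holds before clipping. Thus $\F$ shatters that set at margin $4Kc_0t\ge t$, with thresholds $f(x)+4Kt(r_x-1/2)$. It follows that $\fat(\mathcal H,c_0)\le D(t)$, and $C_0D(t)\ge C_1(D(t)+1)$ draws suffice for (E1) with $h^*=u_f\equiv1/2$.

If $A\supseteq A_0$, then $|u_{h_A}-1/2|\le2\gamma/(4Kt)\le1/8$ on $A_0$. Moreover, $|h_A(x)-f(x)|>Kt$ implies $|u_{h_A}(x)-1/2|>1/4$. The conclusion now follows from (E1).
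\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:coarse}]
\emph{Choice of $\mu$.} Put $w_\ell=T_\ell D(t_\ell)/W$. Let $e_\ell(\mu,x)$ be the probability that $|h_A(x)-f(x)|>Kt_\ell$ when $A$ is the set of $n_\ell$ independent draws from $\mu$. This is a polynomial in $\mu$.

Let $\mu=\sum_\ell w_\ell\mu_\ell$, and generate each draw by first choosing a component. Among $n_\ell$ draws, the number from component $\ell$ is binomial with mean
\[
\lambda=n_\ell w_\ell\ge\frac{N}{2T_\ell}\cdot\frac{T_\ell D(t_\ell)}{W}=2C_0D(t_\ell)\ge48 .
\]
By Chebyshev's inequality, this number is below $C_0D(t_\ell)$ with probability at most $4/\lambda\le1/12$. Given the component choices, these draws are independent with law $\mu_\ell$. Applying Lemma~\ref{lem:local} to the first $C_0D(t_\ell)$ of them yields
\[
\sum_x\mu_\ell(x)e_\ell(\mu,x)\le\tfrac1{12}+\tfrac1{12}+\tfrac1{12}=\tfrac14 .
\]
Lemma~\ref{lem:fixed} provides $\mu$ with $e_\ell(\mu,x)\le1/4$ for all levels $\ell$ and all $x\in\Omega$.

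\emph{Failure of one level.} Fix $x\in\Omega$. Say that level $\ell$ fails if $|\bar h_\ell(x)-f(x)|>Kt_\ell$. In that event, at least half of the index sets of size $n_\ell$ give an error above $Kt_\ell$. The expected fraction is at most $1/4$, and $\lfloor N/n_\ell\rfloor\ge T_\ell$. By (E3),
\[
\Pr(\text{level $\ell$ fails})\le e^{-T_\ell/8}=e^{-6b2^\ell}\le2^{-8b2^\ell}.
\]

\emph{Effect of a failure.} Clipping to an interval that contains $f(x)$ cannot increase the distance from $f(x)$. So if no level fails, $|g(x)-f(x)|\le K\gamma$. Otherwise let $\ell$ be the largest failing level. We claim that
\[
|g(x)-f(x)|\le2Kt_{\ell+1}.
\]
If $\ell+1<\ell_*$, both $g_{\ell+1}(x)$ and $f(x)$ lie in the interval of level $\ell+1$, which has length $2Kt_{\ell+1}$, and later levels do not increase their distance. If $\ell+1=\ell_*$, note that each clipping moves its argument toward a value of a function in $\F$, without passing it. Hence $g(x)$ is in the convex hull of $\{f'(x):f'\in\F\}$. This hull has diameter at most $2t_{\ell_*}$, since $D(t_{\ell_*})=0$. The claim follows.

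Finally, $4t_{\ell+1}^2\le2^{4b2^\ell}\gamma^2$. The expectation in the proposition is therefore at most
\[
\sum_{\ell\ge0}2^{-8b2^\ell}\cdot K^2\gamma^2\,2^{4b2^\ell}
=K^2\gamma^2\sum_{\ell\ge0}16^{-b2^\ell}\le K^2\gamma^2\,4^{-b}.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:fine}}\label{app:fine}
\begin{proof}
\emph{Choice of $\nu$.} Condition on $g$ and $\theta$, and suppose $\Lambda$ is nonempty. Take any $u_0,\dots,u_{4d}\in\Lambda$, labeled by $f$, and let $U$ be the set of these pairs. Predict each $u_i$ from the other $4d$ entries. A mistake is possible only if $u_i$ occurs once. It then corresponds to an edge in direction $u_i$ leaving the true labeling in $H_U$. So there are at most $d$ mistakes.

By exchangeability, under any distribution on $\Lambda$, the predictor trained on $4d$ draws errs on a fresh draw with probability at most $d/(4d+1)<1/4$. Its error probability at a fixed pair is a polynomial in the distribution. Lemma~\ref{lem:fixed}, with one component, gives $\nu$ for which this probability is at most $1/4$ at every pair of $\Lambda$. Since $N'/(4d)=16b$, (E3) gives
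\begin{equation}\label{eq:vote}
\Pr\bigl(v(u)\text{ is wrong}\mid g,\theta\bigr)\le e^{-2b}\le4^{-b}\qquad(u\in\Lambda).
\end{equation}
If $\Lambda$ is empty, this statement holds vacuously.

\emph{Rounding.} Fix $x\in\Omega$ and omit it from the notation. We have $\tilde f-f=s(1/2-\phi)$, where $\phi$ is the fractional part of $(f-g-\theta)/s$. This proves the first bound. Given $g$, the variable $\phi$ is uniform on $\{\rho+i2^{-b}:0\le i<2^b\}$ for some $\rho\in[0,2^{-b})$. Its mean is within $2^{-b-1}$ of $1/2$. Since $s\le\gamma$, the second bound follows.

\emph{The event $|g-f|\le K\gamma$.} Here $-R-1\le j^*\le R$, so exactly $j^*+R+1$ of the indices $|j|\le R$ satisfy $j\le j^*$. Consequently
\[
z-\tilde f=s\sum_{|j|\le R}\bigl(v(x,j)-\ind{j\le j^*}\bigr).
\]
Because $Ms=\gamma$, the target gives label $1$ to each $j\le j^*-M$ and label $0$ to each $j>j^*+M$. Such an index contributes to the sum only if its vote is wrong. The indices in $(j^*-M,j^*]$ contribute a total in $[-M,0]$, and those in $(j^*,j^*+M]$ contribute a total in $[0,M]$. Hence $\xi\le sY$, where $Y\le2R+1$ counts the wrong votes on labeled pairs with input $x$. By \eqref{eq:vote},
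\[
\E[s^2Y^2\mid g,\theta]\le s^2(2R+1)^2\,4^{-b}\le9K^2\gamma^2\,4^{-b}.
\]

\emph{The event $|g-f|>K\gamma$.} We always have $|z-g|\le K\gamma+3s/2$ and $|\tilde f-f|\le s/2$. On this event, therefore, $\xi\le(K+1)\gamma+|g-f|\le3|g-f|$. By Proposition~\ref{prop:coarse}, its contribution to $\E\xi^2$ is at most $9K^2\gamma^24^{-b}$.

Together the two events give $\E\xi^2\le18K^2\gamma^24^{-b}$, which implies the third bound.
\end{proof}

\section{Proofs of the Corollaries}\label{app:cor}
\begin{proof}[Proof of Corollary~\ref{cor:forms}]
If $\alpha\ge1/4$, the constant prediction $1/2$ and the empty code suffice. Assume $\alpha<1/4$.

For (a), apply Theorem~\ref{thm:main} with $\gamma=\sqrt c\,\alpha$. Then $\Delta\ge(1-\sqrt c)\alpha$, so both logarithms are bounded in terms of $c$. Also $I(\gamma)\le I(c\alpha)$ and $D(\gamma)\ln(1/\sqrt c)\le I(c\alpha)$.

For (b), use (a) with $c=1/2$. Under the halving condition, splitting the integral at the points $\lambda^i\alpha/2$ gives $I(\alpha/2)\le2D(\alpha/2)\ln\lambda$. Under the polynomial condition, $I(\alpha/2)\le A(2/\alpha)^a/a$.

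For (c), take $\gamma=\alpha$. Then $\Delta=\alpha^2$, so the two logarithms equal $\ln(2+1/\alpha)$ and $\ln3$. Finally, $I(\alpha)\le D(\alpha)\ln(1/\alpha)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ext}]
Use the construction with $M=2^b$, so that its size is $O(I(\gamma)+db^2)$. Let $\bar z=\clip_{[0,1]}\circ z$ and $\varepsilon=6K\gamma2^{-b}$. Fix $f\in\F$. Pointwise,
\[
\xi':=(|\bar z-f|-\gamma)_+\le\xi+\gamma/(2M).
\]
By Proposition~\ref{prop:fine}, $\E\xi'(x)^2\le\varepsilon^2$ at each sample input. Thus some outcome has $\frac1m\sum_i\xi'(x_i)^2\le\varepsilon^2$. We bound the loss of this outcome. As in Theorem~\ref{thm:main}, choosing the best code within the budget then allows us to take the infimum over $f$.

For (b), the triangle inequality gives $\sqrt{L_2(\bar z,S)}\le\sqrt{L_2(f,S)}+\gamma+\varepsilon$. Take $b=\lceil\log_2(6K/\delta)\rceil$.

For (a), let $z'=\clip_{[f-\gamma,f+\gamma]}(\bar z)$ pointwise and $a=L_p(f,S)^{1/p}$. The function $z'$ has values in $[0,1]$, where the loss is $p$-Lipschitz. Together with Minkowski's inequality, this gives
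\[
L_p(\bar z,S)\le L_p(z',S)+p\varepsilon\le(a+\gamma)^p+p\varepsilon .
\]
The constant $1/2$ has loss at most $2^{-p}$, and one more bit selects the better of the two predictors. The function $a\mapsto\min\{(a+\gamma)^p,2^{-p}\}-a^p$ is nondecreasing up to $a=1/2-\gamma$ and decreasing afterwards. Its maximum is $\alpha_p(\gamma)$. Taking $b=\lceil\log_2(2+6Kp\gamma/\Delta)\rceil$ makes $p\varepsilon\le\Delta$.
\end{proof}

\section{Proofs of the Lower Bounds}\label{app:lower}
\subsection{Proof of Theorem~\ref{thm:scale}}
\begin{proof}
Choose $0<\gamma'<\gamma$ with $\zeta=\alpha_p(\gamma')-\alpha>0$. Let $\F$ consist of all functions $\mathbb N\to\{1/2-\gamma',1/2+\gamma'\}$. Then $\fat(\F,\gamma)=0$. Label the inputs $1,\dots,m$ by independent fair bits. The best loss in $\F$ is always $(1/2-\gamma')^p$, so a valid reconstruction must have loss at most $2^{-p}-\zeta$.

By convexity, any fixed function into $[0,1]$ has expected loss at least $2^{-p}$. By Hoeffding's inequality, it reaches the required loss with probability at most $e^{-2\zeta^2m}$. All these samples together admit at most $(k+1)^2(2m)^k$ codes of size at most $k$. For fixed $k$ and large $m$, the union bound is below one. Some labeling then has no valid code.
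\end{proof}

\subsection{Proof of Theorem~\ref{thm:profile}}
\begin{proof}
We may assume that $P$ is not identically zero. We build several component classes on disjoint domains. Each contains the constant $1/2$ and has profile at most $P$. Extend every function by $1/2$ outside its own domain, and let $\F$ be the union.

At each point of a shattered set, at least one sign cannot be realized by the value $1/2$. Some member of $\F$ therefore differs from $1/2$ on the whole set. So the set lies in one component's domain, where $\F$ restricts to that component. Hence $\fat(\F,t)\le P(t)$. Below, $k$ is the size of an $\alpha$-approximate scheme for $\F$.

\lead{A box.}
The domain consists of the integers $i\ge1$ with $P(t)\ge i$ for some $t$. Put $r_i=\sup\{t:P(t)\ge i\}\le1/2$, and take all functions with $|f(i)-1/2|<r_i$ for every $i$. A $t$-shattered point $i$ has $t<r_i$, and so $i\le P(t)$. This verifies the profile bound.

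Let $t_0=17\sqrt\alpha$ and $n=P(t_0)$. If $n=0$, the integral in the theorem vanishes. Otherwise
\[
\int_{t_0}^\infty P(t)\,\frac{dt}t=\sum_{i=1}^n\ln\frac{r_i}{t_0}.
\]
For each rational point $u$ of the box $\prod_{i\le n}(1/2-r_i,1/2+r_i)$, form a sample in which the inputs $1,\dots,n$ occur equally often and input $i$ has binary labels with mean $u_i$. Sort it by input and then by label. On this sample, a function $g$ has excess loss $\frac1n\sum_i(g(i)-u_i)^2$.

A subsequence of a sorted sample is determined by the multiplicities of its $2n$ possible observations. These samples therefore use at most $\binom{k+2n}{2n}2^{k+1}\le4^k8^n$ codes in total. The closed Euclidean balls of radius $\sqrt{\alpha n}$ around the reconstructions cover the rational points of the box, and hence the whole box. Each ball has volume at most $(2\pi e\alpha)^{n/2}$. Thus
\[
4^k\ge\prod_{i=1}^n\frac{2r_i}{8\sqrt{2\pi e\alpha}}\ge\prod_{i=1}^n\frac{r_i}{t_0},
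\]
which is the second bound of the theorem.

\lead{Graphs of polynomials.}
We include one component for each $\alpha\le1/16$ with $n=\lfloor P(2\alpha)/2\rfloor\ge1$ and each power of two $m\ge n$. When $n=0$, the first bound is trivial. List the field $\mathbb F$ of order $2m$ as $a_1,\dots,a_m,a'_1,\dots,a'_m$, and fix a map $\chi:\mathbb F\to\{0,1\}$ taking each value $m$ times. The domain is $\{1,\dots,m\}\times\mathbb F$. A polynomial $\pi$ of degree below $2n$ defines the sample
\[
x_i=(i,\pi(a_i)),\qquad y_i=\chi(\pi(a_i')),\qquad i=1,\dots,m .
\]
Let $f_\pi(x_i)=1/2+4\alpha y_i$, and let $f_\pi=1/2$ elsewhere. The component consists of these functions and the constant $1/2$.

Its dimension is zero at scales above $2\alpha$. If it shattered $2n+1$ points at any scale, some $f_\pi$ would take the high value at all of them and some $f_{\pi'}$ at exactly $2n$ of them. The two polynomials would agree at $2n$ arguments and so be equal, which is impossible. For $t\le2\alpha$ the dimension is thus at most $2n\le P(t)$.

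Choose $\pi$ uniformly. Its values at any $2n$ arguments are independent and uniform. So the observations are $n$-wise independent, and each $y_i$ is a fair bit independent of $x_i$. Suppose that $n\ge3k+2$. Fix a set $A$ of at most $k$ positions and a string of at most $k$ bits, and condition on the observations in $A$. The reconstruction $g$ is then fixed. The other observations keep their marginal laws and are $(2k+2)$-wise independent. Put
\[
X_i=(g(x_i)-y_i)^2-(1/2+4\alpha y_i-y_i)^2\in[-1,1].
\]
For $i\notin A$, the first square has conditional mean at least $1/4$. The second has conditional mean $1/4-2\alpha(1-4\alpha)\le1/4-3\alpha/2$. Therefore $\sum_{i\notin A}X_i$ has conditional mean at least $3\alpha(m-k)/2$. Its central moment of order $2k+2$ is $O_k(m^{k+1})$, since a term of the expansion vanishes unless each of its indices occurs at least twice.

If this code is valid, then $\sum_iX_i\le\alpha m$, because $f_\pi\in\F$. This forces $\sum_{i\notin A}X_i\le\alpha m+k$. By Markov's inequality, that event has probability $O_{k,\alpha}(m^{-k-1})$, uniformly in the conditioning. There are $O_k(m^k)$ choices of positions and bits. For large $m$, some $\pi$ therefore has no valid code, a contradiction. Hence $n\le3k+1$, and $P(2\alpha)\le2n+1\le6k+3$.
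\end{proof}

\end{document}
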